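# Global Convergence of Continual Learning in Wide ReLU Networks: A Dichotomy in the Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly regularized continual classification in a homogeneous network projects the weights onto one nonconvex margin set after another. We determine when this process converges globally in wide two-layer ReLU networks. With Gaussian weights of variance $\sigma_N^2/N$ at width $N$, forgetting vanishes on every separable collection of tasks if and only if $\sigma_N\to\infty$. For necessity, we construct two tasks that permanently disconnect an input coordinate from the network, at every width and from every initialization in a prescribed ball. Sufficiency holds at every depth, with linear rates under cyclic and random orderings. Finally, we show that diagonal networks, the previously known example of failure, converge from almost every initialization.

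## 1 Introduction

A continual learner fits its tasks one at a time, and fitting one task may undo another. A basic question is whether repeating the tasks eventually repairs the damage. For linear models and jointly solvable tasks it does, under both cyclic and random orderings (Evron et al., 2022, 2023).

Schliserman et al. (2026) brought this question to homogeneous networks. They showed that weakly regularized continual learning performs sequential projections onto nonconvex margin sets. They proved convergence near a joint solution for smooth models, and gave a four-parameter model that fails from zero initialization. Neither convergence result applies to a ReLU network trained from random weights, and one might hope that enough width removes the obstruction.

The empirical evidence on width is mixed. Mirzadeh et al. (2022) found that wide networks forget less, while Wenger et al. (2023) found that the benefit disappears when each task is trained to convergence. Using experiments and dynamical mean-field theory, Graldi et al. (2025) argued that width helps only when it makes training lazier in the sense of Chizat et al. (2019). Analyses in the kernel regime (Bennani et al., 2020; Taheri et al., 2025) cannot say whether laziness is necessary.

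We prove that, for two-layer ReLU networks, laziness is exactly the condition under which task repetition is guaranteed to work.

*Table 1: Does forgetting vanish on all separable tasks under cyclic and random orderings?*

| Model | Initialization | Answer | Reference |
|---|---|---|---|
| Linear | Zero | Yes | Evron et al. (2023) |
| Diagonal, depth 2 | Zero | No | Schliserman et al. (2026) |
| Diagonal, any depth | Almost every | Yes | Theorem 4 |
| ReLU, any depth and width | Zero | No | Theorem 2 |
| ReLU, depth 2, any width | Every point of a given ball | No | Theorem 2 |
| ReLU, any depth, wide | Gaussian, diverging scale | Yes | Theorem 3 |

**Summary of contributions.**

1. We characterize the initialization scales for which wide two-layer ReLU networks converge on all separable tasks.
2. We show that forgetting can be permanent, uniformly over widths and bounded initializations. This holds for the projections and for a fixed positive regularization strength.
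3. We prove global linear convergence for ReLU networks of any depth, above a scale that does not depend on the width.
4. We prove global convergence at every scale for diagonal networks and for networks with a suitable frozen branch.

## 2 Continual Classification in Wide ReLU Networks

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$, applied entrywise. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\mathcal B_r(\Theta)$ is a closed ball.

**Models.** A ReLU network of depth $L\ge2$ and width $N$ has weights $\Theta=(W_1,\dots,W_L)$, no biases, and scalar output
$$f(x;\Theta)=W_L\big[W_{L-1}[\cdots[W_1x]_+\cdots]_+\big]_+ .$$
All layers are trained. *Gaussian initialization at scale $\sigma$* means $\Theta_0=\sigma\Xi$, where $\Xi$ has independent $\mathcal N(0,1/N)$ entries. At depth two, constant $\sigma$ is the mean-field scaling and $\sigma=N^{1/4}$ is the neural tangent scaling. The lazy regime is $\sigma\to\infty$.

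### 2.1 Setting: Continual Classification

**Learning setup.** Points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, are divided into tasks $I_1,\dots,I_M$. The margins and feasible sets are
$$q_i(\Theta)=y_if(x_i;\Theta),\qquad \mathcal C_m=\{\Theta: q_i(\Theta)\ge1\text{ for all }i\in I_m\}.$$
The tasks are *separable* at depth $L$ if $\bigcap_m\mathcal C_m\neq\varnothing$ for some width, and hence for all larger widths. An ordering is a map $\tau:\mathbb N\to[M]$. The cyclic ordering repeats $1,\dots,M$. The random ordering draws tasks independently and uniformly.

**Metrics.** Forgetting is measured by $F_m(\Theta)=\max_{i\in I_m}[1-q_i(\Theta)]_+$ and $F=\max_mF_m$.

**Learning algorithm.** With $\ell(z)=\log(1+e^{-z})$, we study the two updates of Schliserman et al. (2026):
$$\Theta_t\in\arg\min_\Theta\ \frac1{|I_{\tau(t)}|}\sum_{i\in I_{\tau(t)}}\ell(q_i(\Theta))+\lambda\|\Theta-\Theta_{t-1}\|^2, \tag{R}$$
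$$\Theta_t\in\arg\min_{\Theta\in\mathcal C_{\tau(t)}}\|\Theta-\Theta_{t-1}\|^2. \tag{P}$$
They showed that (P) is the rescaled limit of (R) as $\lambda\downarrow0$. Minimizers need not be unique, and a *run* is any sequence of choices. When we take expectations, the choices must be measurable and must not depend on future tasks.

### 2.2 Main Result: Laziness Is Necessary and Sufficient

**Theorem 1 (Dichotomy).** *Consider two-layer ReLU networks of width $N$ with Gaussian initialization at scale $\sigma_N>0$. The following are equivalent.*

- *(a) $\sigma_N\to\infty$.*
- *(b) For every separable collection of tasks, on an event whose probability tends to one as $N\to\infty$, every run of (P) under the cyclic ordering satisfies $\lim_kF(\Theta_k)=0$.*
- *(c) Statement (b) holds for the random ordering.*

*Moreover, (a) implies (b) and (c) at every depth.*

The theorem follows from the bounds in Section 3. The main work is to prove necessity.

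**Comparison to prior work.** The counterexample of Schliserman et al. (2026) starts inside an invariant subspace, and Theorem 4 shows that it disappears under almost every perturbation of the initialization. Our tasks force the network *into* an invariant subspace, exactly and in two steps.

Joudaki et al. (2026) identify invariant manifolds that trap gradient descent once it enters them. For a single task, Boursier and Flammarion (2025) show that neuron alignment (Maennel et al., 2018) can lead gradient flow to a spurious stationary point at any width. They assume small initializations in which output weights dominate. Our learner solves every task to global optimality, so it can revive dead neurons or split duplicated ones whenever that is cheapest. We assume nothing about the initialization beyond a norm bound.

## 3 Global Convergence Analysis

### 3.1 Lower Bound: Width Does Not Prevent Catastrophic Forgetting

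Let $T$ be the following task of eight points in $\mathbb R^3$, with all combinations of signs:
$$(\pm1,\ 0,\ \pm\tfrac12)\ \text{ labeled }+1,\qquad (0,\ \pm1,\ \pm\tfrac1{100})\ \text{ labeled }-1 .$$
Let $T'$ be $T$ with the first two coordinates exchanged. Write $\rho T$ for $T$ with its inputs multiplied by $\rho$.

In both tasks the label is the sign of $|x_3|-\frac14(|x_1|+|x_2|)$. Each task also has a cheaper solution that ignores $x_3$, namely $\pm(|x_1|-|x_2|)$, and these two shortcuts contradict each other. Call a network *blind* if $W_1e_3=0$.

**Theorem 2 (Permanent Forgetting at Every Width).** *For every $R>0$ there are $\rho_1,\rho_2,\lambda_0>0$ such that the two tasks $\rho_1T$ and $\rho_2T'$ have the following properties at every width $N\ge6$.*

- *(a) At every depth, $\mathcal C_1\cap\mathcal C_2\ne\varnothing$.*
- *(b) Let $L=2$, $\|\Theta_0\|\le R$ and $\tau(1)=1$. In every run of (P), from the first occurrence of task 2 onward, $\Theta_t$ is blind and misclassifies all eight points of the task other than $\tau(t)$. In particular, $F(\Theta_t)>1$.*
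- *(c) Let $L=2$, $\|\Theta_0\|\le R$, $\tau(1)=1$, $\tau(2)=2$ and $0<\lambda\le\lambda_0$. In every run of (R), $\Theta_t$ is blind and $F(\Theta_t)\ge1$ for all $t\ge2$.*
- *(d) At any depth, if $\Theta_0$ is blind (for example, $\Theta_0=0$), the conclusions of (b) and (c) hold for all $t\ge1$, all orderings and all $\lambda>0$.*

Part (b) always applies to the cyclic ordering. It applies to the random ordering with probability $1/2$, or with probability $1-1/M$ if the first task is listed $M-1$ times. In part (c), $\lambda$ stays fixed while $t\to\infty$, so the failure does not depend on the order of limits.

**Proof sketch.** The full proof is in Appendix A. We take $\rho_2\ll\rho_1\ll R^{-2}$, so that each task initially requires much larger weights than the network has.

1. **Capture.** The minimum-norm solution of $T$ uses four neuron directions, each of which can be shared among any number of neurons. The projection amplifies every neuron that is positively correlated with one of them. Only neurons that point almost exactly along $e_3$ and have almost no output weight can escape.
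2. **No neuron escapes twice.** The first task gives each escaping neuron an output weight comparable to its norm. The second task therefore captures all neurons.
3. **Exact erasure.** A captured neuron lies near the ReLU kinks of the oppositely labeled points. A weight on $x_3$ then has a cost linear in its size, as under an $\ell_1$ penalty, and is set to zero.
4. **No recovery.** By mirror symmetry, every later update of a blind network is blind.

### 3.2 Upper Bound: Global Convergence at Every Depth

Define $n\times n$ matrices by $(\Gamma_0)_{ij}=\langle x_i,x_j\rangle$ and $\Gamma_l=\mathbb E\,[g]_+[g]_+^\top$, where $g\sim\mathcal N(0,\Gamma_{l-1})$. The *kernel margin* $\gamma\ge0$ is given by
$$\gamma^2=\min\Big\{\sum_{i,j}p_ip_jy_iy_j(\Gamma_{L-1})_{ij}\ :\ p\ge0,\ \sum_ip_i=1\Big\}.$$
We assume $\|x_i\|\le1$. This loses no generality, because rescaling all inputs is equivalent to rescaling $\sigma$.

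**Theorem 3 (Convergence Above a Width-Independent Scale).** *For every $L\ge2$ there is a constant $C_L$ with the following property. If the tasks are separable at depth $L$, then $\gamma>0$. Put $\kappa=C_L/\gamma^2$. With probability tending to one over $\Xi$ as $N\to\infty$, every run of (P) from $\Theta_0=\sigma\Xi$ with $\sigma^L\ge C_L\gamma^{-7}$ satisfies:*

- ***Any ordering:*** *$\sum_{t\ge1}F_{\tau(t)}(\Theta_{t-1})\le\kappa F(\Theta_0)$, and $\Theta_t$ converges to a point that solves every task occurring infinitely often.*
- ***Random:*** *$\mathbb E_\tau F(\Theta_k)\le\kappa\,e^{-k/(M\kappa)}F(\Theta_0)$.*
- ***Cyclic:*** *$F(\Theta_k)\le\kappa\,e^{-\lfloor k/M\rfloor/\kappa}F(\Theta_0)$.*

Unlike the local theorem of Schliserman et al. (2026), this result needs no smoothness. Its cyclic exponent also scales as $k/M$ rather than $k/M^2$.

**Proof sketch.** Appendix B combines two known ideas. The first is the stability of gradients near a Gaussian initialization (Allen-Zhu et al., 2019), which we prove on a ball whose radius does not depend on the width. The second is the interior-ball argument for convex feasibility (Gubin et al., 1967; Bauschke and Borwein, 1996). Although the margin sets are nonconvex, each contains the segments from its projected iterate to a fixed ball of joint solutions. This bounds the length of the trajectory.

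**Proof of Theorem 1.** Theorem 3 shows that (a) implies (b) and (c), since a random ordering almost surely repeats every task infinitely often. If (a) fails, then $\sigma_N\le\bar\sigma$ along a subsequence. For $L=2$ and $d=3$ we have $\|\Xi\|^2\to4$ in probability. Theorem 2(b) with $R=3\bar\sigma$ then refutes both (b) and (c). ∎

## 4 Extension: Architectures That Converge at Every Scale

Some nonconvex models converge globally without laziness.

**Theorem 4 (Global Convergence Without Laziness).** *In each of the following cases, under any ordering, every run of (P) has finite length. Its limit solves every task occurring infinitely often.*

- *(a) **Diagonal networks.** The model is $f(x;u,v)=\langle|u|^L-|v|^L,x\rangle$, with $L\ge2$ and entrywise powers. The tasks are jointly separable by this model, and no coordinate of the initialization is zero.*
- *(b) **A frozen branch.** The model is $f(x;\Phi,b)=g(x;\Phi)+\langle b,\varphi(x)\rangle$, where $g$ is locally Lipschitz and positively homogeneous of degree $r>0$ in $\Phi$. The fixed features $\varphi(x_i)$ are linearly separable, and the initialization is arbitrary.*

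The proof is in Appendix C. It adapts the perceptron and Winnow arguments (Novikoff, 1962; Littlestone, 1988). In case (a), the potential is related to the mirror maps that describe gradient flow on diagonal networks (Woodworth et al., 2020). Karpel et al. (2026) study the sparsity bias of these networks in continual classification.

**Remark (The earlier counterexample).** Case (a) with $L=2$ is the model used by Schliserman et al. (2026). They suggest that their failure extends to random initializations. Theorem 4 shows that, for initializations with a density, it can only be transient.

**Remark (Repairing the ReLU network).** Freeze the incoming weights of $N_0$ Gaussian neurons in a two-layer network. Since $\gamma>0$, their features separate the data with probability tending to one as $N_0\to\infty$. Case (b) then gives convergence, and the required $N_0$ depends on neither $N$ nor $\sigma$.

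## 5 Discussion

**The source of catastrophic forgetting.** Diagonal networks can suppress a feature, but they keep a nonzero weight on it, and repetition amplifies that weight when it is needed. ReLU kinks can remove a feature exactly. The network in Theorem 2 still fits each arriving task, but it has lost the input that would let it fit both.

**The effect of width.** On the tasks of Theorem 2, a small scale fails at every width and a large constant scale succeeds at all large widths. This is a worst-case counterpart of the transition observed by Graldi et al. (2025).

**Limitations and open questions.** We prove necessity from random initialization only at depth two. For deeper networks, our lower bound requires a blind initialization. The construction uses exact mirror symmetry and two different input scales, and its constants come from a compactness argument. We do not know whether the failure survives perturbations of the data. Our results concern exact minimizers of (R) and (P), and do not cover gradient descent within a task.

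## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- H. Bauschke, J. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Review*, 1996.
- M. A. Bennani, T. Doan, M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS, 2016.
- I. Evron et al. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
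- I. Evron et al. Continual learning in linear classification on separable data. ICML, 2023.
- J. Graldi, A. Breccia, G. Lanzillotta, T. Hofmann, L. Noci. The importance of being lazy: Scaling limits of continual learning. ICML, 2025.
- L. Gubin, B. Polyak, E. Raik. The method of projections for finding the common point of convex sets. *USSR Comput. Math. Math. Phys.*, 1967.
- A. Joudaki et al. Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. ICLR, 2026.
- G. Karpel, I. Evron, R. Meir, D. Soudry. Continual classification beyond the kernel regime: Harnessing the sparsity bias of L2 regularization in diagonal linear networks. arXiv:2611.06759, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
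- S. I. Mirzadeh et al. Wide neural networks forget less catastrophically. ICML, 2022.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- M. Schliserman, G. Buzaglo, I. Evron, D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.
- H. Taheri, A. Ghosh, A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573, 2025.
- C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.
- J. Wenger, F. Dangel, A. Kristiadi. On the disconnect between theory and practice of neural networks: Limits of the NTK perspective. arXiv:2310.00137, 2023.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

## Appendix A. Proofs for Section 3.1

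Each update minimizes an objective of the form
$$J(\Theta)=\tfrac12\|\Theta-\Theta'\|^2+\sum_i\psi(q_i(\Theta)), \tag{1}$$
where $\Theta'$ is the previous iterate and the sum is over the current task. For (R), $\psi$ is a multiple of $\ell$. For (P), it is the *hard penalty*, equal to $0$ on $[1,\infty)$ and to $\infty$ elsewhere.

We use the following optimality condition, in which $\partial$ is the Clarke subdifferential:
$$\Theta-\Theta'=\sum_i\alpha_i\xi_i,\qquad \alpha_i\ge0,\quad \xi_i\in\partial q_i(\Theta). \tag{2}$$
For a nonincreasing $C^1$ penalty, it follows from the sum and chain rules.

For the hard penalty and locally Lipschitz margins, the Fritz John rule (Clarke, 1983, Theorem 6.1.1) gives (2) with a factor $\alpha_0\ge0$ on the left. The multipliers are not all zero, and $\alpha_i=0$ unless $q_i(\Theta)=1$. We can take $\alpha_0=1$ whenever some vector has positive inner product with all subgradients of the active constraints. For an $r$-homogeneous model, $\Theta$ is such a vector, by Euler's identity $\langle\xi_i,\Theta\rangle=rq_i(\Theta)$.

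### A.1 Blindness is permanent

**Lemma A.1.** *Let $c\perp e_3$ with $\|c\|<1$. Suppose that a task consists of pairs $(p_i\pm\langle c,p_i\rangle e_3,\ y_i)$ with $p_i\perp e_3$. At any depth and for any $\psi\ge0$, if $\Theta'$ is blind, then every minimizer of (1) with finite value is blind.*

*Proof.* Let $\Theta$ be a minimizer and put $v=W_1e_3$. Define $\Theta^\pm$ by replacing the first layer with
$$W_1^\pm=W_1-ve_3^\top\pm vc^\top .$$
For every $z\in\mathbb R$, we have $W_1^\pm(p_i+ze_3)=W_1(p_i\pm\langle c,p_i\rangle e_3)$. So $\Theta^+$ treats both points of a pair as $\Theta$ treats the first, and $\Theta^-$ treats both as $\Theta$ treats the second. The penalty terms of $\Theta^+$ and $\Theta^-$ therefore average to that of $\Theta$.

Write $W_1-W_1'=U+ve_3^\top$, where $Ue_3=0$. Then $W_1^\pm-W_1'=U\pm vc^\top$, and
$$\tfrac12\big(J(\Theta^+)+J(\Theta^-)\big)=J(\Theta)-\tfrac12(1-\|c\|^2)\|v\|^2 .$$
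Minimality forces $v=0$. ∎

The lemma applies to $\rho T$ with $c=(\frac12,\frac1{100},0)$ and to $\rho T'$ with $c=(\frac1{100},\frac12,0)$.

### A.2 Two steps cause blindness

Now let $L=2$. Write $f(x;\Theta)=\sum_ja_j[\langle w_j,x\rangle]_+$, and call $\theta_j=(a_j,w_j)\in\mathbb R^4$ a *neuron*.

Call a convex nonincreasing penalty $\psi\ge0$ *$\varepsilon$-sharp* if it is either $C^1$ or the hard penalty, and if $\psi(1)\le\varepsilon$ and $\psi(1-\varepsilon)\ge1/\varepsilon$. Define the closed cone
$$\mathcal K_K=\{(a,w):|w_3|\le K\|(a,w_1,w_2)\|\}.$$

**Lemma A.2 (Erasure).** *There are constants $K$ and $\varepsilon\in(0,\frac1{10}]$ with the following property. Let $N\ge4$, let $\psi$ be $\varepsilon$-sharp, let $\|\Theta'\|\le\varepsilon$, and let $\Theta$ minimize (1) for the task $T$. Then:*

- *(a) $\|\Theta\|\le4$, and every neuron of $\Theta$ lies in $\mathcal K_K$.*
- *(b) If every neuron of $\Theta'$ lies in $\mathcal K_K$, then $\Theta$ is blind.*

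*Proof.* Index the points of $T$ by $i=(\omega,s)$, with $\omega\in\{\pm e_1,\pm e_2\}$ and $s=\pm1$, so that $x_i=\omega+s\delta_\omega e_3$. The label and offset are $(y_\omega,\delta_\omega)=(1,\frac12)$ for $\omega=\pm e_1$, and $(-1,\frac1{100})$ for $\omega=\pm e_2$.

A neuron contributes $\phi_i(a,w)=y_ia[\langle w,x_i\rangle]_+$ to $q_i$, and $|\phi_i(\theta)|\le\|\theta\|^2$. The four neurons $r_\omega=(y_\omega,\omega)$ satisfy
$$\|r_\omega\|^2=2,\qquad \phi_{\omega,s}(r_{\omega'})=\mathbf 1\{\omega=\omega'\}.$$
Comparing $\Theta$ with the network formed by these four neurons gives $J(\Theta)\le\frac12(\sqrt8+\varepsilon)^2+8\varepsilon$. For $\varepsilon\le\frac1{10}$, this implies $\|\Theta\|\le4$ and $q_i(\Theta)>1-\varepsilon$.

We prove the remaining claims by contradiction. Steps 1–3 apply to an arbitrary sequence of instances with $\varepsilon\to0$, along which the width and the penalty may vary. We suppress the sequence index and pass to subsequences freely.

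**Step 1: the mass concentrates on four directions.** We use a dual certificate, as in max-margin analyses of two-layer networks (Wei et al., 2019). Since $|u+v|+|u-v|=2\max\{|u|,|v|\}$,
$$\tfrac12\sum_i\phi_i(a,w)=aH(w),\qquad H(w)=\max\{|w_1|,\tfrac12|w_3|\}-\max\{|w_2|,\tfrac1{100}|w_3|\}.$$
On the sphere $\|\theta\|^2=2$ we have $aH(w)\le|a|\|w\|\le1$, and $aH(w)=1$ only at the four points $r_\omega$.

Let $\mu$ be the measure that puts mass $\frac12\|\theta_j\|^2$ at $\sqrt2\,\theta_j/\|\theta_j\|$ for each nonzero neuron. Its total mass is at most $4+o(1)$, and $\int\phi_i\,d\mu=q_i\ge1-o(1)$. Any weak limit thus has mass at most 4 and integrates $aH$ to at least 4, so it is supported on the points $r_\omega$. The individual margin bounds then give each $r_\omega$ mass exactly one.

It follows that $q_i\to1$ and $\|\Theta\|^2\to8$. By taking slowly shrinking neighborhoods of $r_\omega$, we also obtain sets $S_\omega$ of nonzero neurons with
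$$\max_{j\in S_\omega}\Big\|\frac{\sqrt2\,\theta_j}{\|\theta_j\|}-r_\omega\Big\|\to0,\qquad \tfrac12\sum_{j\in S_\omega}\|\theta_j\|^2\to1. \tag{3}$$

**Step 2: the multipliers.** Put $H_\alpha(w)=\sum_i\alpha_iy_i[\langle w,x_i\rangle]_+$. Condition (2) reads
$$a_j-a_j'=H_\alpha(w_j),\qquad w_j-w_j'=a_j\sum_i\alpha_iy_i\chi_{ij}x_i, \tag{4}$$
where $\chi_{ij}\in[0,1]$ is a subgradient of $[\cdot]_+$ at $\langle w_j,x_i\rangle$. The first equation gives $\sum_i\alpha_iq_i=\sum_ja_j(a_j-a_j')=O(1)$. We may therefore assume that $\alpha$ converges. In limiting statements, $\alpha$ denotes its limit.

Since $\|\Theta'\|\to0$, (3) shows that each $S_\omega$ contains a neuron with $\|\theta_j'\|/\|\theta_j\|\to0$. Normalize the second equation of (4) for this neuron and pass to the limit:
$$\omega=\sum_s\alpha_{\omega,s}(\omega+s\delta_\omega e_3)-\sum_{\omega'\perp\omega}\sum_s\alpha_{\omega',s}\chi_{\omega',s}(\omega'+s\delta_{\omega'}e_3),\qquad \chi_{\omega',s}\in[0,1].$$
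The component along $\omega$ gives $\alpha_{\omega,+}+\alpha_{\omega,-}=1$, for each of the four $\omega$. For $\omega=\pm e_1$, the component along $e_3$ then gives $\delta_\omega|\alpha_{\omega,+}-\alpha_{\omega,-}|\le0.02$. For $\omega=\pm e_2$, this quantity is at most $\delta_\omega=0.01$. Since $H$ is the function $H_\alpha$ with all weights equal to $\frac12$,
$$|H_\alpha(w)-H(w)|\le\sum_\omega\delta_\omega|\alpha_{\omega,+}-\alpha_{\omega,-}|\,|w_3|\le0.06\,|w_3|. \tag{5}$$

**Step 3: capture.** *Choose one neuron $j$ in each instance. If $\theta_j'\ne0$ and $\theta_j'/\|\theta_j'\|\to u$ with $u\ne(0,\pm e_3)$, then $\|\theta_j\|/\|\theta_j'\|\to\infty$.*

Put $\eta=\|\theta_j'\|\to0$, and suppose that $\|\theta_j\|\le B\eta$ along a subsequence. The vectors $r_\omega$ sum to zero and span $\{w_3=0\}$. Hence $c=\langle u,r_\omega\rangle>0$ for some $\omega$. Let $S=S_\omega\setminus\{j\}$ and $m_S=\frac12\sum_{k\in S}\|\theta_k\|^2$, so that $m_S\to1$.

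Fix a constant $A$. Form $\tilde\Theta$ by replacing $\theta_j$ with $A\eta\,r_\omega$ and multiplying the neurons in $S$ by $\beta\in(0,1)$, where $(1-\beta^2)m_S=A^2\eta^2$. Then
$$\|\tilde\Theta\|^2=\|\Theta\|^2-\|\theta_j\|^2,\qquad \langle\tilde\Theta-\Theta,\Theta'\rangle\ge(cA-B-o(1))\eta^2 .$$
In the second estimate, the neurons of $S$ contribute at most $(1-\beta)\|\Theta\|\varepsilon=o(\eta^2)$ in absolute value. By (3), each margin changes by
$$A^2\eta^2\phi_i(r_\omega)-\phi_i(\theta_j)-(1-\beta^2)m_S\big(\phi_i(r_\omega)+o(1)\big)\ \ge\ -(B^2+o(1))\eta^2 .$$

Now multiply $\tilde\Theta$ by $1+(B^2+1)\eta^2$. The margins are 2-homogeneous and tend to one, so each becomes at least as large as at $\Theta$. Hence the penalty is no larger than at $\Theta$. The rescaling adds at most $(8+o(1))(B^2+1)\eta^2$ to the quadratic term of (1). In total, $J$ changes by at most
$$\big(-cA+B+8(B^2+1)+o(1)\big)\eta^2 .$$
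This is negative for a large enough $A$, which contradicts minimality.

**Step 4: proof of (a).** If no pair $K,\varepsilon$ works, there is a sequence of instances with $\varepsilon\to0$ and nonzero neurons with $\theta_j/\|\theta_j\|\to(0,\pm e_3)$. By (4),
$$\theta_j'/\|\theta_j\|\to\big(-H_\alpha(\pm e_3),\ \pm e_3\big).$$
By (5), $H_\alpha(\pm e_3)\ge0.49-0.06>0$. Thus $\|\theta_j\|/\|\theta_j'\|$ is bounded, while the limiting direction of $\theta_j'$ is not $(0,\pm e_3)$. This contradicts Step 3. Fix a pair $K,\varepsilon$ that works. Decreasing $\varepsilon$ preserves (a).

**Step 5: alignment of all neurons.** Suppose that (b) fails for this $K$ along a sequence with $\varepsilon\to0$. The cone $\mathcal K_K$ is closed and does not contain $(0,\pm e_3)$. Step 3 applies to any choice of neurons, so
$$\|\theta_j'\|\le o(1)\,\|\theta_j\|\quad\text{uniformly in }j. \tag{6}$$

Let $(a,w)$ be any limit of normalized nonzero neurons. By (4) and (6), $a=H_\alpha(w)$. Taking the inner product of the second equation in (4) with $w_j$ gives $\|w\|^2=aH_\alpha(w)$. Hence $|a|=\|w\|$, and (5) yields
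$$\operatorname{sign}(a)H(w)\ge0.94\|w\| .$$
This forces $|w_1|\ge0.94\|w\|$ if $a>0$, and $|w_2|\ge0.94\|w\|$ if $a<0$. So, far enough along the sequence, every nonzero neuron has a unique direction $\omega(j)$ with
$$\operatorname{sign}(a_j)=y_{\omega(j)},\qquad \langle w_j,\omega(j)\rangle\ge0.9\|w_j\|,\qquad |a_j|\ge\tfrac12\|\theta_j\|. \tag{7}$$
Such a neuron is active on both points indexed by $\omega(j)$, and inactive on both points indexed by $-\omega(j)$.

**Step 6: exact erasure.** For each nonzero neuron, let $w_j^\perp$ be the component of $w_j$ orthogonal to $\omega(j)$. Put $D=\sum_j|a_j|\|w_j^\perp\|$. By (7), the average margin of the pair indexed by $\omega$ is
$$\bar q_\omega=\tfrac12(q_{\omega,+}+q_{\omega,-})=P_\omega-Q_\omega,$$
where
$$P_\omega=\sum_{j:\,\omega(j)=\omega}|a_j|\langle w_j,\omega\rangle,\qquad Q_\omega=\tfrac12\sum_{j:\,\omega(j)\perp\omega}|a_j|\sum_s[\langle w_j,x_{\omega,s}\rangle]_+\ge0 .$$
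Let $\omega'$ be either of the two directions orthogonal to $\omega(j)$. Neuron $j$ contributes $|a_j|\max\{|\langle w_j,\omega'\rangle|,\delta_{\omega'}|w_{j,3}|\}$ to $\sum_\omega Q_\omega$. Therefore
$$\sum_\omega Q_\omega\ge D/200. \tag{8}$$

Define a competitor in two stages. First replace each nonzero neuron by $\hat\theta_j=(a_j,w_j-w_j^\perp)$. Then multiply it by $\beta_{\omega(j)}$, where $\beta_\omega=\sqrt{\bar q_\omega/P_\omega}\in(0,1]$. Both points indexed by $\omega$ now have margin $\bar q_\omega$. By convexity of $\psi$, the penalty has not increased.

By (6) and (7), the first stage increases the quadratic term of (1) by at most
$$\sum_j\langle w_j^\perp,w_j'\rangle\le o(1)\,D .$$
In the second stage we may assume $\|\theta_j'\|\le\frac14\|\hat\theta_j\|$. With $\beta=\beta_{\omega(j)}$, neuron $j$ then changes the quadratic term by
$$-\tfrac12(1-\beta^2)\|\hat\theta_j\|^2+(1-\beta)\langle\hat\theta_j,\theta_j'\rangle\le-\tfrac14(1-\beta^2)\|\hat\theta_j\|^2 .$$
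Since $\sum_{j:\,\omega(j)=\omega}\|\hat\theta_j\|^2\ge2P_\omega$ and $(1-\beta_\omega^2)P_\omega=Q_\omega$, these changes sum to at most $-\frac12\sum_\omega Q_\omega$.

By (8), the total change in $J$ is at most $(o(1)-\frac1{400})D$. Minimality forces $D=0$ far enough along the sequence. Then every $w_j^\perp$ vanishes and $\Theta$ is blind, contrary to the choice of the sequence. ∎

### A.3 Proof of Theorem 2

Take $\varepsilon$ from Lemma A.2, and set $\rho_1=\varepsilon^2/R^2$ and $\rho_2=\varepsilon^2\rho_1/16$. The cone $\mathcal K_K$ is invariant under scaling and under exchanging $w_1$ and $w_2$. In particular, Lemma A.2 also holds for $T'$.

**(a)** The function $g(x)=|x_3|-\frac14(|x_1|+|x_2|)$ uses six ReLUs and has the correct sign on all sixteen points. A large multiple of it has margins at least one. Additional layers can carry $[g]_+$ and $[-g]_+$.

**(d)** Blindness persists by Lemma A.1. The output of a blind network is a positively homogeneous function of $(x_1,x_2)$. Match each point of the first task with a point of the second that has the same direction in these two coordinates. Matched points have opposite labels, so a positive margin on one forces a negative margin on the other. Thus every blind network has $F\ge1$, and a blind network in $\mathcal C_{\tau(t)}$ misclassifies all of the other task.

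**(b)** In the variables $\sqrt\rho\,\Theta$, a projection for $\rho T$ is a projection for $T$, and likewise for $T'$. Since $\|\sqrt{\rho_1}\Theta_0\|\le\varepsilon$, Lemma A.2(a) shows that all neurons of $\Theta_1$ lie in $\mathcal K_K$, and that
$$\|\sqrt{\rho_2}\,\Theta_1\|\le4\sqrt{\rho_2/\rho_1}=\varepsilon .$$
Repeating task 1 does not move the iterate. At the first occurrence of task 2, Lemma A.2(b) makes the network blind. The argument for (d) applies from then on.

**(c)** Let $\lambda\le1/e$ and $c=\log(1/\lambda)\ge1$. In the variables $\sqrt{\rho/c}\,\Theta$, update (R) at input scale $\rho$ minimizes (1) for the unscaled task, with
$$\psi(q)=\frac{\rho\,\ell(cq)}{16\lambda c}.$$
Since $\frac12e^{-z}\le\ell(z)\le e^{-z}$ for $z\ge0$,
$$\psi(1)\le\frac{\rho}{16c},\qquad \psi(1-\varepsilon)\ge\frac{\rho\lambda^{-\varepsilon}}{32c}.$$
So there is a $\lambda_0$ such that $\psi$ is $\varepsilon$-sharp for $\rho\in\{\rho_1,\rho_2\}$ and all $\lambda\le\lambda_0$. Apply Lemma A.2 twice as in (b), and then apply (d). ∎

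## Appendix B. Proofs for Section 3.2

### B.1 Projections for nearly linear margins

**Lemma B.1.** *Let $q_1,\dots,q_n$ be continuous. For a threshold $\vartheta$, put $\mathcal C_m=\{q_i\ge\vartheta\ \forall i\in I_m\}$ and $E(\Theta)=\max_i[\vartheta-q_i(\Theta)]_+$. Suppose that there are vectors $\xi_i$, a unit vector $Z$, and constants $G\ge\nu>0$ such that:*

- *$\langle\xi_i,Z\rangle\ge\nu$ for every $i$;*
- *on $\mathcal B_r(\Theta_0)$, each $q_i$ is $G$-Lipschitz and each $q_i-\langle\xi_i,\cdot\rangle$ is $(\nu/10)$-Lipschitz;*
- *$E(\Theta_0)\le\nu r/20$.*

*Then every run of (P) stays in $\mathcal B_r(\Theta_0)$, and for every $t\ge0$,*
$$\Lambda_t:=\sum_{k>t}\|\Theta_k-\Theta_{k-1}\|\le20\,G\,E(\Theta_t)/\nu^2 .$$

*Proof.* We start with $t=0$, and may assume $E(\Theta_0)>0$. Put
$$s=4E(\Theta_0)/\nu\le r/5,\qquad Y_0=\Theta_0+sZ,\qquad \eta=\frac{\nu s}{10G}\le\frac s{10}.$$
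For every $Y\in\mathcal B_\eta(Y_0)$ and every $i$,
$$q_i(Y)\ge\vartheta-0.25\nu s+0.9\nu s-G\eta=\vartheta+0.55\nu s .$$

Assume inductively that $\|\Theta_{k-1}-Y_0\|\le s$. Since $Y_0$ is feasible, $\|\Theta_k-\Theta_{k-1}\|\le s$. Hence $\Theta_k\in\mathcal B_{3s}(\Theta_0)$ and $\|Y-\Theta_k\|\le2.1s$. For $i\in I_{\tau(k)}$ and $\zeta\in[0,1]$, using near-linearity twice gives
$$q_i\big(\Theta_k+\zeta(Y-\Theta_k)\big)\ge(1-\zeta)q_i(\Theta_k)+\zeta\big(q_i(Y)-0.42\nu s\big)\ge\vartheta .$$
So the segment from $\Theta_k$ to $Y$ lies in $\mathcal C_{\tau(k)}$. Optimality of $\Theta_k$ implies $\langle\Theta_k-\Theta_{k-1},Y-\Theta_k\rangle\ge0$. Minimizing over $Y$ gives
$$\langle\Theta_k-\Theta_{k-1},Y_0-\Theta_k\rangle\ge\eta\|\Theta_k-\Theta_{k-1}\|,$$
and therefore
$$\|\Theta_k-Y_0\|^2\le\|\Theta_{k-1}-Y_0\|^2-2\eta\|\Theta_k-\Theta_{k-1}\| .$$
This closes the induction and keeps the run in $\mathcal B_{2s}(\Theta_0)$. Summing gives $\Lambda_0\le s^2/(2\eta)=20GE(\Theta_0)/\nu^2$.

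Now let $t>0$. If $E(\Theta_t)\ge E(\Theta_0)$, use $\Lambda_t\le\Lambda_0$. Otherwise repeat the argument from $\Theta_t$. It only uses points of $\mathcal B_{3s}(\Theta_t)\subseteq\mathcal B_r(\Theta_0)$. ∎

### B.2 Near-linearity on a ball of constant radius

In this subsection, $C$ denotes constants that depend only on $L$. Limits are in probability as $N\to\infty$.

Write $h_0=x$, $z_l=W_lh_{l-1}$ and $h_l=[z_l]_+$. Two standard facts hold at $\Xi$. First, all layers have operator norm at most 3 with probability tending to one. Second, $\langle h_l(x_i),h_l(x_j)\rangle\to(\Gamma_l)_{ij}$ for $l<L$, by the law of large numbers applied layer by layer (see Daniely et al., 2016). In particular, $\|h_l(x)\|^2\to2^{-l}\|x\|^2$ and $f(x;\Xi)\to0$.

**Lemma B.2.** *Fix $r\in(0,1]$ and $x$ with $\|x\|\le1$. With probability tending to one, the following hold on $\mathcal B_r(\Xi)$: the map $f(x;\cdot)$ is $C$-Lipschitz, and $f(x;\cdot)-\langle\nabla f(x;\Xi),\cdot\rangle$ is $Cr^{1/6}$-Lipschitz.*

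*Proof.* By homogeneity, assume $\|x\|=1$. Let $D_l=\operatorname{diag}\mathbf 1\{z_l>0\}$, and define the backward pass by
$$g_L=1,\qquad b_l=W_{l+1}^\top g_{l+1},\qquad g_l=D_lb_l .$$
Along any segment in parameter space, the derivative of $f$ is given almost everywhere by the blocks $g_lh_{l-1}^\top$. These blocks are bounded by $C$ on the ball. It remains to show that they differ from their values at $\Xi$ by at most $Cr^{1/6}$.

*The vectors $b_l$ are spread out at $\Xi$.* Condition on all layers except $W_{l+1}$, and on $z_{l+1}$. This determines $h_l$ and $g_{l+1}$. Let $P$ be the orthogonal projection onto $h_l^\perp$. Conditionally, $W_{l+1}$ has the law of $z_{l+1}h_l^\top/\|h_l\|^2+\tilde WP$, where $\tilde W$ is an independent copy of $W_{l+1}$. Since $\langle z_{l+1},g_{l+1}\rangle=f(x;\Xi)$, we may write
$$b_l=\frac{f(x;\Xi)}{\|h_l\|^2}\,h_l+P\tilde b,\qquad \tilde b\sim\mathcal N\big(0,\|g_{l+1}\|^2I/N\big).$$
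Hence $\|b_l-\tilde b\|\to0$. Also $\sum_j\tilde b_j^4\le C/N$ with probability tending to one. By Hölder's inequality, simultaneously for all $S\subseteq[N]$,
$$\|(b_l)_S\|\le C(|S|/N)^{1/4}+o(1). \tag{9}$$

*Few activations change.* Use primes for quantities at any $\Theta'\in\mathcal B_r(\Xi)$. The operator norm bounds give $\|z_l'-z_l\|\le Cr$ and $\|h_l'-h_l\|\le Cr$. Given $h_{l-1}$, the coordinates of $z_l$ are independent Gaussians of variance $\|h_{l-1}\|^2/N$. So, with probability tending to one, at most $Cr^{2/3}N$ of them have absolute value at most $r^{2/3}/\sqrt N$. Among the others, at most $Cr^2N/r^{4/3}$ can change sign. Thus $D_l'$ and $D_l$ differ in at most $Cr^{2/3}N$ entries.

Combining this with (9) gives
$$\|g_l'-g_l\|\le\|b_l'-b_l\|+\|(D_l'-D_l)b_l\|\le4\|g_{l+1}'-g_{l+1}\|+Cr^{1/6}.$$
Backward induction yields $\|g_l'-g_l\|\le Cr^{1/6}$, and the claim follows. ∎

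### B.3 Proof of Theorem 3

**The kernel margin is positive.** A Gaussian with covariance $\Gamma_{l-1}$ has support $\operatorname{range}\Gamma_{l-1}$. By continuity of $[\cdot]_+$,
$$\operatorname{range}\Gamma_l=\operatorname{span}\{[z]_+:z\in\operatorname{range}\Gamma_{l-1}\}.$$
By induction on the layers, the vector of outputs of any depth-$L$ network on the data lies in $\operatorname{range}\Gamma_{L-1}$. If $\gamma=0$, some probability vector $p$ has $(p_iy_i)_i\in\ker\Gamma_{L-1}$. Then $\sum_ip_iq_i(\Theta)=0$ for every network, which contradicts separability. Also $\gamma\le1$, since $\|x_i\|\le1$.

**Applying Lemma B.1.** Put $\nu=\gamma/2$ and $\xi_i=y_i\nabla f(x_i;\Xi)$. With probability tending to one, the convex hull of the vectors $y_ih_{L-1}(x_i)$ is at distance at least $\nu$ from the origin. Its nearest point, normalized and placed in the last layer, is a unit vector $Z$ with $\langle\xi_i,Z\rangle\ge\nu$.

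Lemma B.2 supplies the Lipschitz hypotheses with $r=c_L\gamma^6$ and $G\ge1$, where $c_L>0$ and $G$ depend only on $L$.

Dividing all weights by $\sigma$ turns the run into one that starts at $\Xi$, with threshold $\vartheta=\sigma^{-L}$. Under this change $F=\sigma^LE$, and
$$E(\Xi)\le\sigma^{-L}+\max_i|f(x_i;\Xi)| .$$
If $C_L$ is large enough, then with probability tending to one this is at most $\nu r/20$ for all $\sigma^L\ge C_L\gamma^{-7}$. Enlarge $C_L$ so that $\kappa\ge20G^2/\nu^2$. In the rescaled variables, Lemma B.1 gives
$$G\Lambda_t\le\kappa E(\Theta_t)\qquad\text{for all }t. \tag{10}$$

**Any ordering.** The violation of task $\tau(t)$ at $\Theta_{t-1}$ is at most $G\|\Theta_t-\Theta_{t-1}\|$. Summing and using (10) gives the first bound. The run has finite length, so it converges. Its limit lies in every closed set $\mathcal C_m$ that is visited infinitely often. If all tasks recur, we also have $E(\Theta_k)\le G\Lambda_k$.

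**Cyclic ordering.** The task most violated at $\Theta_t$ is solved within $M$ steps. Hence
$$\Lambda_t-\Lambda_{t+M}\ge E(\Theta_t)/G\ge\Lambda_t/\kappa .$$

**Random ordering.** The most violated task is drawn next with probability $1/M$. Hence
$$\mathbb E\Lambda_t-\mathbb E\Lambda_{t+1}\ge\frac{\mathbb E\,E(\Theta_t)}{GM}\ge\frac{\mathbb E\Lambda_t}{\kappa M}.$$

In both cases, iterate the contraction and use $E(\Theta_k)\le G\Lambda_k$ and $G\Lambda_0\le\kappa E(\Theta_0)$. ∎

## Appendix C. Proofs for Section 4

**Lemma C.1.** *Suppose that the margins are locally Lipschitz, and that a run of (P) satisfies (2) and stays in an open convex set $U$. Let $V:U\to\mathbb R$ be convex, differentiable and bounded below, with bounded sublevel sets. Assume that*
$$\langle\nabla V(\Theta),\xi\rangle\le-1\qquad\text{whenever }\Theta\in U,\ q_i(\Theta)=1,\ \xi\in\partial q_i(\Theta).$$
*Then the run has finite length, and its limit solves every task occurring infinitely often.*

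*Proof.* By convexity and (2),
$$V(\Theta_{t-1})-V(\Theta_t)\ge-\langle\nabla V(\Theta_t),\Theta_t-\Theta_{t-1}\rangle\ge\sum_i\alpha_{t,i}.$$
So the run is bounded and $\sum_{t,i}\alpha_{t,i}<\infty$. Subgradients are bounded on bounded sets, so (2) gives finite length. The last claim holds because the sets $\mathcal C_m$ are closed. ∎

**Proof of Theorem 4(a).** Put $z=(u,v)$ and $p_i=y_i(x_i,-x_i)$, so that $q_i(z)=\langle|z|^L,p_i\rangle$. The margins are even in each coordinate, so we may assume that the initialization is positive.

The positive orthant is invariant. A negative coordinate of a projection could be reflected to shorten the step. A zero coordinate has zero partial derivatives, so by (2) it was already zero at the previous step.

By separability and scaling, there is a vector $b\ge0$ with $\langle b,p_i\rangle\ge2$ for all $i$. Let $h$ be an antiderivative of $s^{1-L}$ on $(0,\infty)$, and put
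$$V(z)=\frac1L\sum_j\Big(\tfrac12z_j^2-b_jh(z_j)\Big).$$
The function $h$ is increasing and concave. Hence $V$ is convex and bounded below on the positive orthant, with bounded sublevel sets. At an active constraint,
$$\langle\nabla V(z),\nabla q_i(z)\rangle=\sum_j(z_j^L-b_j)p_{ij}=1-\langle b,p_i\rangle\le-1 .$$
Lemma C.1 applies. ∎

**Proof of Theorem 4(b).** Euler's identity gives $\langle(\Phi/r,b),\xi\rangle=q_i$ for every $\xi\in\partial q_i(\Phi,b)$, so (2) holds. Choose $b^\star$ with $y_i\langle b^\star,\varphi(x_i)\rangle\ge2$ for all $i$, and put
$$V(\Phi,b)=\frac1{2r}\|\Phi\|^2+\frac12\|b-b^\star\|^2 .$$
At an active constraint, $\langle\nabla V,\xi\rangle=1-y_i\langle b^\star,\varphi(x_i)\rangle\le-1$. Lemma C.1 applies on the whole parameter space. ∎
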